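\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\First}{\mathsf{First}}

\begin{document}
\title{\textbf{A Short Proof for Crash-Resilient Task Completion\\ in the Congested Clique}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Task Completion} problem, $n$ synchronous nodes must carry out $M$ tasks although $\alpha n$ of the nodes may crash, where $\alpha<1$ is a constant. Fischer and Gelles (2026) proved that if one task takes $R$ rounds, then $O(R\lceil M/n\rceil\log n)$ rounds suffice for a deterministic congested-clique algorithm. We give a short, self-contained proof of their theorem.

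In our algorithm, each node has a fixed, publicly known order of the tasks. It repeatedly executes the first task that it does not know to be complete and announces that task's label, thereby vouching for all earlier tasks in its order. One union bound shows that suitable orders exist, and no concentration inequality is needed. Like the original algorithm, ours is non-explicit.

A separate, finer analysis of the same procedure improves the bound to $O(R(M/n+\log n/\log\log n))$. By a known lower bound, this is optimal when $R=1$, $M\ge n$ and $\alpha>0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reliable network of $n$ nodes finishes $n$ unit-time tasks in one round, by giving one task to each node. If nodes may crash, some tasks are left behind, and the surviving nodes must share them out again. This would be easy if they agreed on what is left. However, a node that crashes while reporting its work informs only part of the network, so different nodes come to hold different lists of remaining tasks. In the \emph{congested clique}~\cite{LPPP05}, where a message has $O(\log n)$ bits, such a list does not even fit in a message.

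\paragraph{Task Completion and Prior Work.}
The \emph{Task Completion} problem, or \emph{Do-All}, goes back to Dwork, Halpern, and Waarts~\cite{DHW98}. There are $M$ tasks, each taking $R$ rounds, and every one of them must be executed at least once despite the crashes. Most of the literature takes $R=1$ and measures \emph{work}, the total number of steps made by the nodes. Georgiou, Russell, and Shvartsman~\cite{GRS04} gave matching upper and lower bounds on the work when an oracle provides perfect load balancing. Without an oracle, Chlebus, G\k{a}sieniec, Kowalski, and Schwarzmann~\cite{CGKS17} obtained work $O(M+n\log^2 n)$, using messages that may hold a node's entire state.

Recently, Fischer and Gelles~\cite{FG26} achieved a logarithmic number of rounds with short messages and no oracle. For $M=n$, their main theorem reads as follows; Theorem~\ref{thm:main} is the general statement.

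\begin{theorem}[\cite{FG26}]
\label{thm:main-informal}
Fix $\alpha\in[0,1)$. A congested clique of $n$ nodes, at most $\alpha n$ of which crash, can deterministically complete $n$ tasks of $R$ rounds each within $O(R\log n)$ rounds.
\end{theorem}

Our main contribution is a simpler proof of this theorem, for every $M$, $R$ and constant $\alpha<1$. The whole proof is in Sections~\ref{sec:orders} and~\ref{sec:algorithm}, and it uses no outside results.

The theorem is close to tight. For every constant $\alpha\in(0,1)$, a deterministic algorithm that completes $n$ tasks with $R=1$ despite $\alpha n$ crashes needs $\Omega(\log n/\log\log n)$ rounds~\cite{GRS04}; see also~\cite[Appendix~B]{FG26}.\footnote{The introduction of~\cite{FG26} also mentions a cost of $\Omega(\log n)$ rounds in passing. The lower bound that is stated as a theorem and proved there is $\Omega(\log n/\log\log n)$.} With one more page of analysis, our algorithm meets this lower bound.

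\begin{theorem}
\label{thm:optimal-informal}
In the setting of Theorem~\ref{thm:main-informal}, $M$ tasks of $R$ rounds each can be completed deterministically within $O(R(M/n+\log n/\log\log n))$ rounds.
\end{theorem}

At most $n$ tasks are executed in a round, so this is optimal for $R=1$, $M\ge n$ and constant $\alpha\in(0,1)$.

\subsection{Our Techniques}

\paragraph{Spreading orders.}
We give each node one order of the tasks, and we ask for one property. If any $(1-\alpha)n$ nodes each pick their first task from a set $W$, then together they should pick a constant fraction of~$W$. In a random order, the first task of $W$ is uniform in $W$, whatever the size of~$W$. A single family of orders therefore serves all sizes, and the algorithm never has to estimate how many tasks remain.

\paragraph{Inconsistent views and prefix announcements.}
A node always executes the first task in its order that it does not know to be complete. The label of that task thus certifies a whole prefix of the order. A node that knows more than the others announces a longer prefix, so extra knowledge never hurts. Consequently, every execution progresses at least as fast as an ideal process, in which only the nodes that never crash take part and all of them share one view. The timing of the crashes and the partially delivered messages drop out of the analysis.

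\paragraph{Comparison with the original proof.}
The proof in~\cite{FG26} is the only earlier one that we know of. It builds a \emph{load balancing covering family} for each of $\Theta(\log n)$ guesses of the number of remaining tasks. Each family obeys two-sided bounds on set sizes and on loads, which come from four applications of Chernoff's inequality, a union bound and a deletion step. A double-counting argument then shows that an accurate guess yields progress, an induction shows that the guesses remain upper bounds, and small guesses are treated separately. Our proof consists of one union bound and two short inductions.

We retain two ideas of~\cite{FG26}: a node vouches for a publicly known set of tasks, including those it skipped, and progress is measured by what \emph{all} surviving nodes know. Both algorithms rely on an object that is only shown to exist. Our nodes announce an $O(\log n)$-bit label in each iteration, as the model allows, where theirs announce a single bit. The constant in our short proof is exponential in $1/(1-\alpha)$, where theirs is polynomial; Section~\ref{sec:optimal} makes it quadratic.

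\subsection{Other Related Work}

Following a fixed permutation while skipping tasks known to be complete is a classical scheduling rule, and so is choosing the permutations by the probabilistic method. Anderson and Woll~\cite{AW97} used this approach for Write-All in shared memory. Kowalski and Shvartsman~\cite{KS05} used it for asynchronous message passing, and explicit constructions were studied in~\cite{KMS05}. Among algorithms of this kind, the closest to ours is \textsc{Deterministic-Permutations} of~\cite{CGKS17}, which runs under synchronous crashes and sends large messages over a sparse overlay graph. What we add to the rule is the reading of one label as a prefix, and the resulting comparison with an ideal process.

The uniformity of the first element of a set is the property behind min-wise hashing~\cite{BCFM00}. Our union bound follows the usual existence proof for dispersers; see, e.g.,~\cite{RT00}.

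The expression in Theorem~\ref{thm:optimal-informal} is also familiar. It corresponds to work $O(M+n\log n/\log\log n)$, which is attained by balancing the tasks perfectly. This was shown with an oracle in~\cite{GRS04}, and for a constant fraction of crashes by Chlebus and Kowalski~\cite{CK04} (see the account in~\cite{CGKS17}). Theorem~\ref{thm:optimal-informal} attains it with $O(\log n)$-bit messages, with crashes in the middle of a broadcast, and with no common view of the remaining tasks.

Fischer and Gelles also use task completion as a subroutine for simulating congested-clique algorithms under crashes. We do not revisit that application.

\subsection{Paper Outline}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:orders} shows that spreading orders exist, and Section~\ref{sec:algorithm} gives the algorithm and proves the main theorem. Section~\ref{sec:optimal}, on which nothing earlier depends, proves Theorem~\ref{thm:optimal-informal}.

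\section{Preliminaries}
\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $\log$ for the base-2 logarithm. The model and the problem are those of~\cite{FG26}.

\subsection{The Congested Clique with Crash-faults}
The nodes are $1,\dots,n$, where $n\ge2$, and all identities are known to everyone. In each synchronous round, every node may send an $O(\log n)$-bit message to every node. Local computation is unrestricted. In the round in which a node crashes, an arbitrary subset of its messages is delivered, and afterwards it is silent. At most $\alpha n$ nodes crash in an execution, for a known constant $\alpha\in[0,1)$. Asymptotic notation may hide a dependence on~$\alpha$.

\subsection{The Task Completion Problem}
The tasks are labeled by $[M]$. Any node may execute any task, and doing so takes $R\ge1$ rounds. Tasks are \emph{independent}, so they may be executed in any order and all nodes may execute tasks at the same time. They are \emph{idempotent}, so repeated or concurrent executions of a task do no harm. They are also \emph{executor-safe}, so a task is completed whenever some node executes it without crashing during those $R$ rounds. An algorithm solves the problem if, in every execution with at most $\alpha n$ crashes, all tasks are complete when it stops.

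\section{Spreading Orders}
\label{sec:orders}

Let $\preceq_1,\dots,\preceq_n$ be linear orders on $[m]$, one for each node. For a nonempty $W\subseteq[m]$, let $\first_v(W)$ be the least element of $W$ under $\preceq_v$. For $S\subseteq[n]$, put
\[
\First_S(W)=\{\first_v(W)\mid v\in S\},\qquad \First_S(\emptyset)=\emptyset .
\]

\begin{definition}
The orders are \emph{$(\alpha,\epsilon)$-spreading} if $|\First_S(W)|\ge\epsilon|W|$ for every $W\subseteq[m]$ and every $S\subseteq[n]$ with $|S|\ge(1-\alpha)n$.
\end{definition}

\begin{lemma}
\label{lem:orders}
Let $\alpha\in[0,1)$ and $\epsilon=7^{-1/(1-\alpha)}$. For all $m\le n$, there exist $(\alpha,\epsilon)$-spreading orders on~$[m]$.
\end{lemma}
\begin{proof}
Choose the orders uniformly and independently. If they are not spreading, then there are sets $S\subseteq[n]$ and $D\subseteq W\subseteq[m]$, with $|S|\ge(1-\alpha)n$ and $|D|<\epsilon|W|$, such that $\first_v(W)\in D$ for all $v\in S$. For a fixed triple $(S,W,D)$, the elements $\first_v(W)$ are independent and uniform in $W$, so this event has probability
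\[
(|D|/|W|)^{|S|}\le\epsilon^{(1-\alpha)n}=7^{-n}.
\]
There are at most $2^n3^m\le 6^n$ triples, and $6^n\cdot7^{-n}<1$.
\end{proof}

\section{A Simple Task-Completion Algorithm}
\label{sec:algorithm}

We now prove the main theorem of Fischer and Gelles in its general form.

\begin{theorem}[{\cite[Theorem~4.1]{FG26}}]
\label{thm:main}
Fix $\alpha\in[0,1)$, and let each task take $R\ge1$ rounds. In a congested clique of $n$ nodes with at most $\alpha n$ crashes, the $M$-task completion problem has a deterministic $O(R\lceil M/n\rceil\log n)$-round algorithm.
\end{theorem}

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} handles one batch of $m$ tasks. The set $U_{i,v}$ holds the tasks that node $v$ does not know to be complete after $i-1$ iterations. When $v$ receives a label from $u$, it deletes that task together with everything that precedes it in the order of~$u$.

\begin{algorithm}[ht]
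\caption{Task completion for $m$ tasks (code for node $v$)}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Known to all nodes:} orders $\preceq_1,\dots,\preceq_n$ on $[m]$, and a number of iterations $L$.
\State $U_{1,v}\gets[m]$
\For{$i=1,\dots,L$}
  \State $t_{i,v}\gets\first_v(U_{i,v})$, or the last task under $\preceq_v$ if $U_{i,v}=\emptyset$ \label{line:choose}
  \State Execute task $t_{i,v}$. \Comment{$R$ rounds}
  \State Send $t_{i,v}$ to all nodes, including $v$ itself. \Comment{one round}
  \State $U_{i+1,v}\gets U_{i,v}\setminus\{t\mid t\preceq_u t_{i,u}\text{ for some $u$ whose label $t_{i,u}$ was received}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

For a set of nodes $S$, define the \emph{ideal process} by
\begin{equation}
\label{eq:ideal}
W^S_1=[m],\qquad W^S_{i+1}=W^S_i\setminus\First_S(W^S_i).
\end{equation}
This sequence depends only on $S$ and on the orders. The next lemma holds for every $m$ and every choice of orders.

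\begin{lemma}
\label{lem:analysis}
Consider any execution of Algorithm~\ref{alg:main}, and let $S$ be the set of nodes that never crash in it. For every $1\le i\le L+1$:
\begin{enumerate}
\item If a node $v$ computes $U_{i,v}$, then all tasks outside $U_{i,v}$ are complete after $i-1$ iterations.
\item $U_{i,v}\subseteq W^S_i$ for all $v\in S$.
\end{enumerate}
In particular, if $W^S_{L+1}=\emptyset$, then all tasks are complete when the algorithm stops.
\end{lemma}
\begin{proof}
Both items hold for $i=1$. We assume them for some $i\le L$ and prove them for $i+1$.

(1) Suppose that $v$ deletes $t$ in iteration $i$. Then $t\preceq_u t_{i,u}$ for some node $u$ that sent $t_{i,u}$. Since $u$ sent this label, it did not crash while executing $t_{i,u}$, so $t_{i,u}$ is complete. If $t\ne t_{i,u}$, then $t\notin U_{i,u}$ by line~\ref{line:choose}, and $t$ is complete by the induction hypothesis.

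(2) Let $v\in S$. We have $U_{i+1,v}\subseteq U_{i,v}\subseteq W^S_i$, so we may assume that $W^S_i\neq\emptyset$. For each $u\in S$, the task $t_{i,u}$ either lies in $U_{i,u}\subseteq W^S_i$ or is last under $\preceq_u$. In both cases,
\[
\first_u(W^S_i)\preceq_u t_{i,u}.
\]
As $u$ never crashes, $v$ receives $t_{i,u}$, and so $\first_u(W^S_i)\notin U_{i+1,v}$. Hence $U_{i+1,v}\subseteq W^S_{i+1}$.

For the last assertion, apply both items with $i=L+1$ to any $v\in S$. Such a node exists because $\alpha<1$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Split the tasks into $\lceil M/n\rceil$ batches of at most $n$ tasks, and run Algorithm~\ref{alg:main} on the batches one after another. For a batch of $m$ tasks, use the lexicographically first family of orders that satisfies Lemma~\ref{lem:orders}, which every node can find locally. Set $L=\lfloor\epsilon^{-1}\ln n\rfloor+1$.

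In every execution, the set $S$ of nodes that never crash has size at least $(1-\alpha)n$. Each step of~\eqref{eq:ideal} therefore removes at least an $\epsilon$-fraction of the current set, and
\[
|W^S_{L+1}|\le(1-\epsilon)^Lm\le e^{-\epsilon L}n<1 .
\]
By Lemma~\ref{lem:analysis}, the batch is completed. A label within a batch has at most $\lceil\log n\rceil$ bits, and the total number of rounds is $\lceil M/n\rceil\cdot L\cdot(R+1)=O(R\lceil M/n\rceil\log n)$. \qed

\section{A Sharper Bound on the Round Complexity}
\label{sec:optimal}

Lemma~\ref{lem:analysis} reduces the running time of Algorithm~\ref{alg:main} to that of the ideal process. By following this process over many steps at once, we obtain the following.

\begin{theorem}
\label{thm:optimal}
Fix $\alpha\in[0,1)$, and let each task take $R\ge1$ rounds. In a congested clique of $n\ge3$ nodes with at most $\alpha n$ crashes, the $M$-task completion problem has a deterministic $O(R(M/n+\log n/\log\log n))$-round algorithm. The hidden constant is $O((1-\alpha)^{-2})$.
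\end{theorem}

\subsection{Analysis of the Ideal Process}

Here $m$ may exceed $n$. When $S$ is clear from the context, we write $W_i=W^S_i$ and $w_i=|W_i|$. We let $\rho_i=w_{i+1}/w_i$, with $\rho_i=0$ if $w_i=0$. For random orders, each step of the ideal process throws $|S|$ balls into the remaining tasks, and the standard exponential-moment method bounds the sum of the ratios~$\rho_i$.

\begin{claim}
\label{clm:ratios}
Fix $S\subseteq[n]$ and integers $1\le a\le b$. If the orders are uniform and independent, then with probability at least $1-e^{-n}$,
\begin{equation}
\label{eq:ratios}
\frac{|S|}{2}\sum_{i=a}^{b}\rho_i<w_a+n .
\end{equation}
\end{claim}
\begin{proof}
Reveal the \emph{draws} $\first_v(W_i)$, for $v\in S$, one at a time, by increasing $i$ and then by increasing~$v$. We first check that each draw is uniform in $W_i$ given the earlier draws. The earlier draws determine $W_1,\dots,W_i$, and they constrain each order separately. The constraints on $\preceq_v$ are that $\first_v(W_j)=t_j$ for $j<i$, for certain tasks $t_j\notin W_i$. Since $W_i\subseteq W_j$, these constraints are preserved when the tasks of $W_i$ are permuted among their positions in $\preceq_v$. Thus $\first_v(W_i)$ is conditionally uniform in~$W_i$.

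Let $X_{i,v}$ be $1$ if this draw differs from all earlier draws of step $i$, and $0$ otherwise. Let $p_{i,v}$ be the probability that $X_{i,v}=1$ given all earlier draws. If $W_i=\emptyset$, set both to~$0$. No task of $W_{i+1}$ is drawn in step $i$, so $p_{i,v}\ge\rho_i$. Also, $\sum_{v\in S}X_{i,v}=w_i-w_{i+1}$. Hence
\[
Z:=\sum_{i=a}^b\sum_{v\in S}\Bigl(\frac{p_{i,v}}2-X_{i,v}\Bigr)\ \ge\ \frac{|S|}2\sum_{i=a}^b\rho_i-w_a .
\]
For a single term, with $p=p_{i,v}$ and $X=X_{i,v}$,
\[
\E\bigl[e^{p/2-X}\bigm|\text{earlier draws}\bigr]=e^{p/2}\bigl(1-(1-e^{-1})p\bigr)\le e^{p/2}(1-p/2)\le1 .
\]
Taking conditional expectations from the last draw to the first gives $\E[e^Z]\le1$. By Markov's inequality, $\Pr(Z\ge n)\le e^{-n}$.
\end{proof}

\begin{lemma}
\label{lem:fast}
Let $n\ge3$, $m\ge1$ and $\beta=1-\alpha$. Let $L_1=\lceil4(m+n)/(\beta n)\rceil$, let $L_2$ be the least integer with $L_2\ge16/\beta^2$ and $L_2^{L_2}\ge n^2$, and let $L=L_1+L_2$. There exist orders on $[m]$ such that $W^S_{L+1}=\emptyset$ for every $S\subseteq[n]$ with $|S|\ge\beta n$.
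\end{lemma}
\begin{proof}
Since $2\cdot2^ne^{-n}<1$ for $n\ge3$, Claim~\ref{clm:ratios} yields orders for which~\eqref{eq:ratios} holds for every $S$, both with $(a,b)=(1,L_1)$ and with $(a,b)=(L_1+1,L)$. Fix such orders and a set $S$ with $|S|\ge\beta n$.

Suppose that $w_{L_1+1}>n$. A step removes at most $n$ tasks, so $\rho_i\ge w_{i+1}/(w_{i+1}+n)>1/2$ for all $i\le L_1$. On the first interval, the left side of~\eqref{eq:ratios} is then at least $\beta nL_1/4\ge m+n=w_1+n$, a contradiction. Thus $w_{L_1+1}\le n$.

Now suppose that $w_{L+1}\ge1$. The $L_2$ ratios of the second interval have product $w_{L+1}/w_{L_1+1}\ge1/n$. By the AM--GM inequality, their sum is at least
\[
L_2\,n^{-1/L_2}\ge\sqrt{L_2}\ge4/\beta .
\]
On the second interval, the left side of~\eqref{eq:ratios} is then at least $2n\ge w_{L_1+1}+n$, again a contradiction.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:optimal}}

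For a batch of $m\le n^2$ tasks, run Algorithm~\ref{alg:main} with the value of $L$ from Lemma~\ref{lem:fast} and the lexicographically first orders that satisfy that lemma. Labels have $O(\log n)$ bits. By Lemma~\ref{lem:analysis}, the batch is completed in
\[
(R+1)L=O\bigl(\beta^{-2}R\,(m/n+\log n/\log\log n)\bigr)
\]
rounds, where the hidden constant is absolute. If $M\le n^2$, one batch suffices. Otherwise we use $\lceil M/n^2\rceil\le2M/n^2$ batches of $O(\beta^{-2}Rn)$ rounds each, for a total of $O(\beta^{-2}RM/n)$ rounds. \qed

\end{document}
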